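\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathptmx}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\mm}{\mathsf m}
\DeclareMathOperator{\Pois}{Pois}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\BP}{BP}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Community Detection beyond the Paramagnetic Point}
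\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cavity method predicts that the accuracy attainable in polynomial time in a sparse stochastic block model is that of belief propagation with a vanishing fraction of the labels revealed. We prove that this accuracy can be attained with no labels revealed, up to an arbitrarily small loss in edge density. This holds for every number of communities, all community sizes and every connectivity matrix with positive entries, and the algorithm is not told the parameters. It finds the number of communities whenever belief propagation tells them apart, even if they produce no negative eigenvalue of the Bethe--Hessian.

The proof has two main ingredients. First, once a known subspace of small linear dimension overlaps with the labels, a few unused edges reduce it to bounded dimension. Local test vectors therefore give an algorithm without any bound on the bulk spectrum. Second, at each intermediate fixed point of belief propagation, either such test vectors exist or a vanishing fraction of revealed labels brings no improvement.
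\end{abstract}

\section{Introduction}

In the stochastic block model (SBM), each vertex of a random graph carries a hidden label, and the probability of an edge depends only on the labels of its endpoints \cite{Abbe}. For bounded average degree, the cavity computation of Decelle, Krzakala, Moore and Zdeborov\'a \cite{DKMZ} predicts both where efficient inference begins and how accurate it can be. The algorithmic half of the first prediction is a theorem: above the Kesten--Stigum threshold, some correlation with the labels can be found in polynomial time \cite{Mas,MNS18,BLM,AS}. This paper is about the second prediction.

One way to see the threshold is through the Bethe--Hessian
\[
 H(t)=(t^2-1)I-tA_G+D_G
\]
of Saade, Krzakala and Zdeborov\'a \cite{SKZ}, where $A_G$ and $D_G$ are the adjacency and degree matrices. Its negative eigenvalues describe instabilities of the \emph{paramagnetic point}, the fixed point of belief propagation (BP) at which every belief equals the prior. Suppose that all vertices have expected degree $d$. Then the negative outliers of $H(\pm\sqrt d)$ count the eigenvalues $\mu$ of the signal matrix with $\mu^2>d$. Stephan and Zhu \cite{SZ} proved this for $d\ge2$. Dong and McKenzie \cite{DM1} proved it for all $d>1$, and later showed that the eigenvectors give weak recovery \cite{DM2}.

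The paramagnetic point governs only the first step of inference. After leaving it, BP reaches another fixed point, which may be unstable in directions that were stable before. For example, take uniform labels $(i,j)\in\{\pm1\}^2$ and, for $d>8$, edge probabilities
\[
 \frac1n\Bigl(d\bigl(1-\tfrac12ii'\bigr)+\sqrt{2d}\,jj'\,\one\{i=i'\}\Bigr).
\]
The signal eigenvalues are $d$, $-d/2$ and, twice, $\sqrt{d/2}$. The directions counted by the Bethe--Hessian depend only on $i$. Yet the edges with $i=i'$ form two block models of degree $d/4$ in which $j$ is above the threshold. With partial knowledge of $i$, the relevant threshold for $j$ depends on the law of the beliefs. A general model can have a sequence of such transitions, some of them discontinuous.

We show that a polynomial-time algorithm can follow the whole sequence (Theorem~\ref{thm:main}). The obstacle to a direct spectral approach is already visible in \cite{DM1}. There, local test vectors produce the outliers, but the rest of the spectrum is controlled by the nonbacktracking trace estimates of \cite{BLM}. At a later fixed point the linearized operator has weights that depend on the graph and on all earlier computations, and those estimates do not apply.

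Our first idea makes control of the bulk unnecessary. Suitable local test vectors give a computable subspace of dimension $\delta n$ whose overlap with the labels stays bounded below as $\delta\to0$. We compress the adjacency matrix of a few unused edges to this subspace. The signal survives, while the noise has squared Frobenius norm of order $\delta^2n$. Keeping the large eigenvalues thus replaces $\delta$ by a higher power of $\delta$, and $O(\log\log n)$ repetitions leave a bounded dimension. Only second moments are used. Further unused edges turn the result into side information that is independent across vertices, so the main part of the graph can be used again.

The second idea is a dichotomy on the limiting tree. To a fixed point we attach a product of random transfer matrices. If a certain second moment of this product does not decay, we construct test vectors at every larger density. If it decays, we show that a vanishing fraction of revealed labels adds nothing. At the paramagnetic point these statements go back to Kesten and Stigum \cite{KS} and to Janson and Mossel \cite{JM}. Each use of the first alternative splits a group of labels that were not yet distinguished, so the process terminates.

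Several of the tools are borrowed. Holding out edges is standard in this area; see \cite{Abbe,HS}. The test vectors are weighted versions of the path sums in \cite{Mas,BLM}. The comparison of channels in Section~\ref{sec:tree} is a restricted form of the less-noisy order, in its $\chi^2$ formulation \cite{MP}.

\section{Main result}

\subsection{The block model}

Fix a probability vector $\pi$ on $[r]$ and a symmetric $r\times r$ matrix $P$, both with positive entries. Let $\sigma:[n]\to[r]$ satisfy $|\sigma^{-1}(a)|/n\to\pi_a$ for each $a$. The graph $G\sim\mathrm{SBM}_n(P,\pi)$ contains each edge $uv$ independently with probability $P_{\sigma_u\sigma_v}/n$. Independent random labels are covered by conditioning. Put
\[
 Q_{ab}=P_{ab}\pi_b,\qquad d_a=\sum_bQ_{ab},\qquad P_{\max}=\max_{a,b}P_{ab},\qquad \pi_{\min}=\min_a\pi_a.
\]
The expected degrees $d_a$ need not be equal. The signal matrix $Q$ is self-adjoint for the inner product $\langle f,g\rangle_\pi=\sum_a\pi_af(a)g(a)$.

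Let $\varphi$ be a continuous convex function on the probability vectors on $[r]$. The \emph{value} of a partition $\mathcal X=(V_1,\dots,V_K)$ of $[n]$ is
\[
 \val_\varphi(\mathcal X)=\sum_{j}\frac{|V_j|}{n}\,\varphi(p_j),
\]
where $p_j$ is the empirical distribution of the labels in $V_j$. For $\varphi(p)=\max_ap_a$, this is the fraction of vertices classified correctly when each cell receives its most common label. Other choices measure mutual information or squared error. Refining a partition never lowers its value.

\subsection{The accuracy of belief propagation}

For $s>0$, let $T_s$ be the labelled tree in which the root $o$ has label distribution $\pi$ and a vertex of label $a$ has, independently for each $b$, $\Pois(sQ_{ab})$ children of label $b$. The local limit of $G$ is $T_1$.

Attach independent uniform variables in $[0,1]$ to the vertices. Let $\mathcal S_\epsilon$ be generated by the unlabelled tree, these variables, and the labels of the vertices whose variable is at most $\epsilon$. By reverse martingale convergence, the limit
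\[
 \xi_s=\lim_{\epsilon\downarrow0}\bP(\sigma_o=\cdot\mid\mathcal S_\epsilon)
\]
exists. It is the belief that BP reaches from infinitesimal side information. Define
\[
 \BP_\varphi(s)=\bE\varphi(\xi_s),\qquad \BP_\varphi(1^-)=\sup_{s<1}\BP_\varphi(s).
\]
For $s<t$, the tree $T_s$ is obtained from $T_t$ by keeping each edge with probability $s/t$. Hence $\BP_\varphi$ is nondecreasing.

Call two labels $a,b$ \emph{separated} if, for some $s<1$, we have $\xi_s(a)/\pi_a\ne\xi_s(b)/\pi_b$ with positive probability. Not being separated is an equivalence relation. Let $r_*$ be its number of classes.

\subsection{Our results}

The prediction of \cite{DKMZ}, in the form discussed in \cite{RSZ}, is that $\BP_\varphi(1)$ is the best value attainable in polynomial time. For two symmetric communities, Mossel, Neeman and Sly \cite{MNS16} attained it at high signal-to-noise ratio, and Yu and Polyanskiy \cite{YP} removed this restriction. Chin and Sly \cite{CS} and Gu and Polyanskiy \cite{GP} treated more communities under lower bounds on the signal. These proofs show that noisy and exact boundary labels lead to the same fixed point, which is false in general. For general models with equal degrees, the known results give a nonzero correlation above the Kesten--Stigum threshold \cite{AS,LMR} and estimate the part of $P$ carried by eigenvalues above it \cite{ALS}.

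\begin{theorem}\label{thm:main}
There is a randomized polynomial-time algorithm that, given only a graph on $[n]$, returns a partition $\mathcal X$ with at most $\log\log n$ cells (for large $n$) and has the following property. For all $r,\pi,P$ as above, every continuous convex $\varphi$ and every $\delta>0$, if $G\sim\mathrm{SBM}_n(P,\pi)$, then with probability $1-o(1)$,
\[
 \val_\varphi(\mathcal X)\ge\BP_\varphi(1^-)-\delta .
\]
\end{theorem}

Since there are so few cells, $\log n$ randomly revealed labels would suffice to name them. If BP separates all communities, none are needed, up to a global permutation.

\begin{theorem}\label{thm:count}
There is a randomized polynomial-time algorithm that, given only $G\sim\mathrm{SBM}_n(P,\pi)$, returns an integer $\hat r$ with $r_*\le\hat r\le r$ with probability $1-o(1)$. If $r_*=r$, it also returns $\hat\pi$, $\hat P$ and $\hat\sigma:[n]\to[r]$ such that, after a permutation of the labels,
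\[
 \hat\pi\to\pi,\qquad \hat P\to P,\qquad
 \frac1n\bigl|\{v:\hat\sigma_v=\sigma_v\}\bigr|\ge\sup_{s<1}\bE\max_a\xi_s(a)-o(1)
\]
in probability.
\end{theorem}

\begin{remark}
When all expected degrees equal $d$, the number $r_*$ is at least the Bethe--Hessian count of \cite{DM1}. Indeed, let $Q\phi=\mu\phi$ with $s\mu^2>d$ and $s<1$. The martingale $(s\mu)^{-k}\sum_{|x|=k}\phi(\sigma_x)$, where $|x|$ denotes depth, has an $L^2$ limit $F$ \cite{KS}. Summing only over revealed vertices and dividing by $\epsilon$ introduces an error of variance $O(\epsilon^{-1}(d/(s\mu^2))^k)$. Thus $F$ is $\mathcal S_\epsilon$-measurable for every $\epsilon$, and $\phi(a)=\bE[F\xi_s(a)]/\pi_a$. Every eigenvector above the threshold is therefore constant on each of the $r_*$ classes. The gap can be large: if one such eigenvector has distinct entries, then $r_*=r$.
\end{remark}

\begin{remark}
A monotone function has countably many jumps. So, for any $P$ and $\varphi$, the left limit in Theorem~\ref{thm:main} costs nothing for all but countably many multiples of $P$. We do not treat the value exactly at a jump, and we do not prove the hardness half of the prediction. The algorithm is not BP itself, and its constants come from a compactness argument. Positivity of $P$ enters the proof of Theorem~\ref{thm:main} through Proposition~\ref{prop:stable}.
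\end{remark}

\section{Dimension reduction from unused edges}

A \emph{sample of density $\eta$} is a directed multigraph on $[n]$ with independent $\Pois(\eta P_{\sigma_u\sigma_v}/2n)$ numbers of arcs $u\to v$, for all ordered pairs including $u=v$. Distributing its arcs at random splits a sample into independent samples of any densities that sum to $\eta$.

It suffices to prove both theorems when the input is a sample of density $1$. To see this, forget the orientations. Since $1-p\le e^{-p}$, a simple graph with at most $P_{\max}n$ edges is at most $\exp(P_{\max}^2+P_{\max})$ times as likely under the SBM as under the sample. The SBM has at most this many edges with probability $1-o(1)$. So an event of probability $o(1)$ for the sample has probability $o(1)$ for the randomly oriented SBM.

We treat eigendecompositions and biased coin tosses as exact polynomial-time operations; the estimates below tolerate sufficiently small inverse-polynomial errors. On $\bR^n$ we use the inner product $\langle x,y\rangle=\frac1n\sum_vx_vy_v$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the usual Frobenius norm. Let
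\[
 \bar A=\tfrac1n\bigl(P_{\sigma_u\sigma_v}\bigr)_{u,v}.
\]
This matrix has rank at most $r$, and $\|\bar A\|_F\le P_{\max}$.

If $A$ is the matrix of arc counts of a sample of density $\eta$, then $\hat A=(A+A^\top)/\eta$ has mean $\bar A$. For fixed orthogonal projections $\Pi,\Pi'$,
\begin{equation}\label{eq:noise}
 \bE\|\Pi(\hat A-\bar A)\Pi'\|_F^2\le\frac{2P_{\max}}{\eta n}\,\tr\Pi\,\tr\Pi'.
\end{equation}
Indeed, the entries of $A$ are independent with variance at most $\eta P_{\max}/2n$, and
\[
 \|\Pi(e_ue_v^\top+e_ve_u^\top)\Pi'\|_F^2\le2\Pi_{uu}\Pi'_{vv}+2\Pi_{vv}\Pi'_{uu}.
\]

\begin{lemma}\label{lem:reduce}
For all $\epsilon,\eta>0$ there is $\delta_0>0$ such that the following holds for all large $n$ and every $\sigma$. Let $\Pi$ be an orthogonal projection of rank at most $\delta_0n$. From $\Pi$ and an independent sample of density $\eta$, one can compute in polynomial time a symmetric matrix $\hat S$ of rank at most $r$ such that
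\[
 \bP\bigl(\|\hat S-\Pi\bar A\Pi\|\le\epsilon\bigr)\ge1-\epsilon .
\]
\end{lemma}

\begin{proof}
Put $\delta_{j+1}=\delta_j^{5/4}$ and $\tau_j=\delta_j^{1/8}$. The sum $\sum_j\tau_j$ tends to $0$ with $\delta_0$, so we can split off independent samples of densities $\tau_j$. Call their matrices $\hat A_j$. Let $\ell=O(\log\log n)$ be the first index with $\delta_\ell\le n^{-3/5}$. Starting from $\Pi_0=\Pi$, define
\[
 S_j=\Pi_j\bar A\Pi_j,\qquad \hat S_j=\Pi_j\hat A_j\Pi_j,\qquad N_j=\hat S_j-S_j,
\]
and let $\Pi_{j+1}$ project onto the eigenvectors of $\hat S_j$ whose eigenvalues exceed $\tau_j$ in absolute value. The ranges of the $\Pi_j$ are nested.

Fix $j<\ell$, condition on the earlier rounds, and suppose that $\tr\Pi_j\le\delta_jn$. By \eqref{eq:noise},
\[
 \bE\tr\Pi_{j+1}\le\tau_j^{-2}\,\bE\|\hat S_j\|_F^2\le C\delta_j^{-1/4}+C\delta_j^{13/8}n .
\]
Since $\delta_j>n^{-3/5}$, Markov's inequality gives
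\begin{equation}\label{eq:fail1}
 \bP(\tr\Pi_{j+1}>\delta_{j+1}n)\le Cn^{-1/10}+C\delta_j^{3/8}.
\end{equation}
Let $\Pi'$ project onto the range of $S_j$. It has rank at most $r$ and $\Pi_j\Pi'=\Pi'$, so \eqref{eq:noise} also gives
\begin{equation}\label{eq:fail2}
 \bP(\|N_j\Pi'\|>\tau_j)\le C\delta_j^{5/8}.
\end{equation}
Outside this event, the identity $S_j=\hat S_j\Pi'-N_j\Pi'$ shows that $\|(I-\Pi_{j+1})S_j\|\le2\tau_j$. As $S_{j+1}=\Pi_{j+1}S_j\Pi_{j+1}$, we get $\|S_{j+1}-S_j\|\le4\tau_j$.

For small $\delta_0$ and large $n$, the probabilities \eqref{eq:fail1} and \eqref{eq:fail2} sum over $j<\ell$ to at most $\epsilon/2$. If none of these events occurs, then $\|S_\ell-S_0\|\le4\sum_j\tau_j\le\epsilon/2$ and $\tr\Pi_\ell\le\delta_\ell n$. In the last round we then have
\[
 \bE\|N_\ell\|_F^2\le C\delta_\ell^{15/8}n\le Cn^{-1/8}.
\]
Return the best rank-$r$ approximation of $\hat S_\ell$. It is within $2\|N_\ell\|$ of $S_\ell$.
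\end{proof}

\section{Side information and its local limit}

Fix rational numbers $0<s<t<1$. The algorithm will use a main sample of density $t$, and we will compare it with BP at density $s$.

\begin{definition}
Let $\Lambda$ be a nonnegative $r\times J$ matrix, where $J\ge0$. \emph{Hints of intensity $\Lambda$} are vectors $Y_v$ whose coordinates, given the labels, are independent with $Y_{v,j}\sim\Pois(\Lambda_{\sigma_vj})$. Two labels belong to the same \emph{class} if their rows of $\Lambda$ agree. The \emph{hidden functions} are
\[
 \cH=\Bigl\{f\in\bR^r:\sum_{a\in I}\pi_af(a)=0\text{ for every class }I\Bigr\}.
\]
We call $\Lambda$ \emph{closed} if $Q\cH\subseteq\cH$.
\end{definition}

The orthogonal complement $\cH^\perp$ consists of the functions that are constant on classes. The laws of $Y_v$ in different classes are \emph{linearly independent}, because their generating functions are distinct exponentials.

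Hints can be made from any set $V\subseteq[n]$ that we have computed. Take a fresh sample of density $\eta$, and count the arcs from each vertex into $V$. Given everything used so far, these counts are hints whose intensity is the column $\lambda(a)=\frac{\eta}{2n}\sum_{u\in V}P_{a\sigma_u}$. For every $\psi\in\bR^r$,
\begin{equation}\label{eq:column}
 \langle\psi,\lambda\rangle_\pi=\frac\eta2\,\bigl\langle (Q\psi)\circ\sigma,\one_V\bigr\rangle .
\end{equation}

A \emph{hinted graph} is a triple $\cG=(G,\sigma,Y)$ consisting of a multigraph on $[n]$, labels and hint vectors. Algorithms see only $G$ and $Y$. Consider the law of the isomorphism type of the radius-$R$ ball, with labels and hints, around a uniform vertex; for a random tree, use the root. The \emph{local distance} between two such objects is the sum over $R\ge0$ of $2^{-R}$ times the total variation distance between these laws. We say that $\cG$ is \emph{$\zeta$-close to $\Lambda$} if $n\ge1/\zeta$ and $\cG$ has local distance less than $\zeta$ from $T_t$ with hints of intensity $\Lambda$.

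The hinted tree depends continuously on $\Lambda$ in this distance. Also, a sample of density $t$, with orientations ignored and no hints, converges to $T_t$ in probability. This is the standard local limit theorem for the SBM \cite[Chapter~3]{vdH}.

\begin{lemma}\label{lem:mark}
Fix $\Lambda$, a compact set $\cK$ of intensity matrices, and $\zeta'>0$. There is $\zeta>0$ such that, if $\cG$ is $\zeta$-close to $\Lambda$ and we append independent hints of any intensity $\Lambda'\in\cK$, the result is $\zeta'$-close to the concatenation $(\Lambda,\Lambda')$ with probability at least $1-\zeta'$. The analogous statement holds for an independent colouring of the edges.
\end{lemma}

\begin{proof}
By compactness, it suffices to consider a sequence with $\zeta\to0$ along which $\Lambda'$ converges. The expected frequency of each type of radius-$R$ ball tends to its probability in the limiting tree. The sizes of the radius-$2R$ balls are tight, so two uniform vertices have disjoint radius-$R$ balls with probability tending to $1$. Hence the variance of each frequency tends to $0$. There are countably many types, so convergence in total variation follows.
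\end{proof}

We now describe the fixed point associated with a closed $\Lambda$. The \emph{observed tree} $\cO$ is $T_s$ with its hints and without its labels. Since $Q$ preserves $\cH^\perp$, the classes form a branching process of their own. Thus the law of $\cO$ given $\sigma_o$ depends only on the class of $\sigma_o$. Put
\[
 \omega=\bP(\sigma_o=\cdot\mid\cO),\qquad D(\cO)=\diag\bigl(\omega(a)/\pi_a\bigr)_{a\in[r]}.
\]
The $a$th diagonal entry is the density of the law of $\cO$ given $\sigma_o=a$ with respect to its unconditional law. For independent copies $\cO_1,\dots,\cO_{k-1}$ of $\cO$, define
\begin{equation}\label{eq:chi}
 M_k=s^k\,QD(\cO_1)Q\cdots D(\cO_{k-1})Q,\qquad Z_k=\langle\one,M_k\one\rangle_\pi,\qquad
 \chi_k=\bE\,\frac{\|M_k|_{\cH}\|_{\mathrm{HS}}^2}{Z_k}.
\end{equation}
The Hilbert--Schmidt norm is taken for $\langle\cdot,\cdot\rangle_\pi$. Every factor of $M_k$ is self-adjoint and preserves both $\cH$ and $\cH^\perp$.

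\begin{definition}
A closed $\Lambda$ is \emph{stable} if $\inf_k\chi_k=0$, and \emph{unstable} otherwise.
\end{definition}

With equal degrees and no hints, $\chi_k=\sum_{i\ge2}(s\mu_i^2/d)^k$, where $\mu_2,\dots,\mu_r$ are the nontrivial eigenvalues of $Q$. In that case stability means lying strictly below the Kesten--Stigum threshold.

Colour each edge of $T_t$ blue with probability $s/t$ and red otherwise. Let $x$ have depth $k$ and ancestral path $o=v_0,\dots,v_k=x$. For $1\le i<k$, let $\cO_i(x)$ be the hinted, unlabelled tree formed by $v_i$ and the descendants reached from it by blue edges without passing through $v_{i+1}$.

\begin{lemma}\label{lem:spine}
For bounded or nonnegative $F$,
\[
 \bE\Bigl[\sum_{|x|=k}F\bigl(\cO_1(x),\dots,\cO_{k-1}(x)\bigr)\one\{\sigma_x=b\}\Bigm|\sigma_o=a\Bigr]
 =(t/s)^k\,\bE\bigl[F(\cO_1,\dots,\cO_{k-1})M_k(a,b)\bigr].
\]
This also holds for $t=s$. In that case, given the observed tree and $\sigma_x=b$, the likelihood of $\sigma_o=a$ is $M_k(a,b)$, evaluated along the path to $x$, times a factor that depends on $a$ only through its class.
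\end{lemma}

\begin{proof}
Apply the Mecke formula to the Poisson offspring of $v_0,\dots,v_{k-1}$ in turn. A path with labels $a_0,\dots,a_k$ receives weight $\prod_itQ_{a_ia_{i+1}}$. The trees hanging from its vertices are independent and have their usual laws given the root labels. In particular, $\cO_i(x)$ has density $D(\cdot)_{a_ia_i}$ with respect to the law of $\cO$. Summing over $a_1,\dots,a_{k-1}$ gives the formula. The trees hanging from $v_0$ and $v_k$ contribute a function of the class of $a$ and a function of $b$, which gives the last assertion.
\end{proof}

\section{Stability and test vectors on the limiting tree}\label{sec:tree}

We first show that a stable fixed point already has the accuracy we want.

\begin{proposition}\label{prop:stable}
If $\Lambda$ is closed and stable, then $\BP_\varphi(s)\le\bE\varphi(\omega)$ for every continuous convex $\varphi$.
\end{proposition}

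\begin{proof}
We define an order on observations that the tree recursion preserves. We then find an observation, slightly stronger than $\cO$, that $k$ steps of the recursion cannot improve. Finally we iterate.

\emph{The order.} A channel $\nu$ is a random observation whose law depends on a label. For a prior $p$ on that label and $f\in\bR^r$, let $\mm(\nu;p,f)$ be the expected conditional variance of $f$ given the observation. Let $\kappa>0$ be the smallest of the numbers $\pi_a$ and $Q_{ab}/d_a$. Write $\nu\preceq\nu'$ if
\[
 \mm(\nu;p,f)\ge\mm(\nu';p,f)\qquad\text{for all $f$ and all $p$ with $\min_ap_a\ge\kappa$.}
\]
Fix $\gamma\in(0,1)$, an integer $k$ and $\epsilon\in(0,1)$. Let $\Psi(\nu)$ be the channel on $\sigma_o$ that shows
\begin{itemize}
\item the shape of $T_s$ down to depth $k$;
\item at each vertex of depth less than $k$, hints of intensity $\gamma\Lambda$ and, with probability $\epsilon^2$, the label;
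\item at each vertex of depth $k$, an independent output of $\nu$.
\end{itemize}

We claim that $\nu\preceq\nu'$ implies $\Psi(\nu)\preceq\Psi(\nu')$. Condition on the shape, and replace $\nu$ by $\nu'$ at one vertex $x$ of depth $k$ at a time. Given all the other observations $\mathcal R$, the law $p_x$ of $\sigma_x$ is a mixture of the rows $Q_{a\cdot}/d_a$, so its entries are at least $\kappa$. Put $f_x(b)=\bE[f(\sigma_o)\mid\mathcal R,\sigma_x=b]$. The observation at $x$ lowers the conditional variance of $f(\sigma_o)$ by $\Var_{p_x}(f_x)-\mm(\nu;p_x,f_x)$ on average. The replacement can only increase this amount, which proves the claim.

\emph{An invariant bound.} Let $\nu^0$ be the channel that shows $\cO$. Let $\nu^+$ show $\cO$ and, with probability $\epsilon$, the root label. We prove that, for a suitable $k$ and all small $\epsilon$,
\begin{equation}\label{eq:invariant}
 \Psi(\nu^+)\preceq\nu^+ .
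\end{equation}
Let $\nu^-$ show the tree $\cO^-$ obtained from $\cO$ by thinning the hints at the root to intensity $\gamma\Lambda$. The channel $\Psi(\nu^+)$ can be simulated from $\cO^-$ together with revealed labels, where the probability of revealing a label is $\epsilon$ at depth $k$ and $\epsilon^2$ at smaller depths.

Fix $p$ with entries at least $\kappa$, and $f$ with mean zero under $p$. Write $f=g+h$, where $g$ is the $p$-average of $f$ on each class. Norms of $f,g,h$ are taken in $L^2(p)$, and we abbreviate $\mm(\nu)=\mm(\nu;p,f)$. Both $\nu^0$ and $\nu^-$ depend only on the class. So for each of them $h$ has conditional mean zero given the class and the observation, and $\mm(\nu)=\mm(\nu;p,g)+\|h\|^2$. We claim that
\begin{equation}\label{eq:slack}
 \mm(\nu^0)\ge\|h\|^2,\qquad \mm(\nu^-)\ge\mm(\nu^0)+c\|g\|^2,
\end{equation}
with $c>0$ independent of $p$ and $f$. The first inequality is clear. For the second, consider the event that the root has no children and its thinned hint vector is zero. Its probability is bounded below, as are all entries of the resulting posterior. The missing hints have intensity $(1-\gamma)\Lambda$, and their laws in the different classes are linearly independent. They therefore strictly lower the expected variance of every nonconstant function of the class. This gain is lower semicontinuous in $(p,g)$, so compactness gives $c$.

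Next we bound the gain from the revealed labels. Except on an event of probability at most $C_k\epsilon^2$, either no label is revealed, or exactly one is and it lies at depth $k$. Hence
\begin{equation}\label{eq:oneseed}
 \mm(\Psi(\nu^+))\ge\mm(\nu^-)-\epsilon\,\bE\sum_{|x|=k}\Delta_x-C_k\epsilon^2\|f\|^2,
\end{equation}
where
\[
 \Delta_x=\bigl(\bE[f(\sigma_o)\mid\cO^-,\sigma_x]-\bE[f(\sigma_o)\mid\cO^-]\bigr)^2
 \le8\|g\|_\infty^2+2\,\bE[h(\sigma_o)\mid\cO^-,\sigma_x]^2 .
\]
By Jensen's inequality, conditioning also on the class of the root only increases the mean of the last term. The hints at the root are then irrelevant, and Lemma~\ref{lem:spine} with $t=s$ gives
\[
 \bE\sum_{|x|=k}\bE[h(\sigma_o)\mid\cO^-,\sigma_x]^2
 \le\bE\sum_{I,b}\frac{\bigl(\sum_{a\in I}p_ah(a)M_k(a,b)\bigr)^2}{\sum_{a\in I}p_aM_k(a,b)},
\]
where $I$ runs over the classes. The function $\psi_I=\one_I\,ph/\pi$ is hidden, and the numerator is $\langle\psi_I,M_k\one_b\rangle_\pi^2$. Since $M_k$ preserves $\cH$ and $\cH^\perp$, this is at most $C\|h\|^2\|M_k|_\cH\|_{\mathrm{HS}}^2$. The product $M_k$ begins and ends with the positive matrix $Q$, so the ratio of any two of its entries is bounded independently of $k$. The denominator is therefore at least a constant times $Z_k$. We obtain
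\begin{equation}\label{eq:gain}
 \bE\sum_{|x|=k}\Delta_x\le C_k\|g\|^2+C_0\chi_k\|h\|^2,
\end{equation}
where $C_0$ depends only on $P$ and $\pi$.

Choose $k$ with $C_0\chi_k\le1/2$. For all sufficiently small $\epsilon$, \eqref{eq:slack}--\eqref{eq:gain} give
\[
 \mm(\Psi(\nu^+))\ge\mm(\nu^0)-\epsilon\|h\|^2\ge(1-\epsilon)\mm(\nu^0)=\mm(\nu^+).
\]
This is \eqref{eq:invariant}.

\emph{Iteration.} Starting from the empty observation, all iterates of $\Psi$ are $\preceq\nu^+$. They increase to the observation of the whole tree, with hints of intensity $\gamma\Lambda$ and each label revealed with probability $\epsilon^2$. Let $\omega^{\gamma,\epsilon}$ be the resulting posterior, and let $\omega^\gamma$ be the posterior without the revealed labels. Taking $p=\pi$ and summing over $f=\one_a$ gives $\bE|\omega^{\gamma,\epsilon}|^2\le\bE|\omega|^2+\epsilon$ in the Euclidean norm. Consequently,
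\[
 \bE|\omega^{\gamma,\epsilon}-\omega^\gamma|^2\le\epsilon+\bE|\omega|^2-\bE|\omega^\gamma|^2 .
\]
Couple the hints monotonically in $\gamma$. Martingale convergence gives $\omega^\gamma\to\omega$ as $\gamma\uparrow1$. Thus $\omega^{\gamma,\epsilon}\to\omega$ in $L^2$ when first $\epsilon\downarrow0$ and then $\gamma\uparrow1$. By Jensen's inequality $\BP_\varphi(s)\le\bE\varphi(\omega^{\gamma,\epsilon})$, and the proposition follows.
\end{proof}

In the unstable case we construct test vectors. A \emph{kernel} $L$ assigns a real number $L(x)$ to each vertex $x$ of a rooted graph, invariantly under isomorphisms. It may use the hints and the edge colours, but not the labels. A kernel is \emph{finite} if it takes rational values, is determined by and supported on a ball of fixed radius around the root, and vanishes unless that ball belongs to a fixed finite list.

\begin{proposition}\label{prop:test}
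Suppose that $\Lambda$ is closed and unstable. There are a unit vector $\psi\in\cH$ with $Q\psi\ne0$ and a constant $C_*$ with the following property. For each $\phi\in\{\psi,Q\psi\}$ and every $\delta>0$, there is a finite kernel $L$ such that, on the coloured and hinted tree $T_t$, the variable $F=\sum_xL(x)\psi(\sigma_x)$ satisfies
\[
 \bE\sum_xL(x)^2\le\delta,\qquad \bE F^2\le C_*,\qquad \max_a\bigl|\bE[F\mid\sigma_o=a]-\phi(a)\bigr|\le\delta .
\]
\end{proposition}

\begin{proof}
For each $k$, there are members $\psi_1,\psi_2$ of an orthonormal basis of $\cH$ with $\bE[\langle\psi_1,M_k\psi_2\rangle_\pi^2/Z_k]\ge\chi_k/r^2$. Define
\[
 W(\cO_1,\dots,\cO_{k-1})=\frac{\langle\psi_1,M_k\psi_2\rangle_\pi}{Z_k},\qquad
 \beta=\Bigl(1-\frac st\Bigr)\Bigl(\frac ts\Bigr)^k,\qquad N=\beta\,\bE[W^2Z_k].
\]
The weight $W$ is bounded, because $M_k$ has nonnegative entries. Since $N\ge\beta\chi_k/r^2$ and $\inf_k\chi_k>0$, we can fix $k$ such that $N\ge2/\pi_{\min}$.

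Call a vertex $x$ at depth $k$ an \emph{exit} if the edge to its parent is red. Let $W_x$ be $W$ evaluated at $\cO_1(x),\dots,\cO_{k-1}(x)$, and let $W_x^*$ be $W$ evaluated at the reversed sequence. Put $B=\beta\,\bE[WM_k]$. Reversing the sequence replaces $M_k$ by its adjoint and leaves $Z_k$ unchanged. The colour of the last edge is independent of $W_x$ and $W_x^*$, so Lemma~\ref{lem:spine} gives
\[
 \bE\Bigl[\sum_{x\text{ exit}}W_xf(\sigma_x)\Bigm|\sigma_o\Bigr]=(Bf)(\sigma_o),\qquad
 \bE\Bigl[\sum_{x\text{ exit}}W^*_xf(\sigma_x)\Bigm|\sigma_o\Bigr]=(B^*f)(\sigma_o).
\]
It also shows that $\sum_xW_x^2$ and $\sum_x(W_x^*)^2$, summed over exits, both have mean $N$.

The operators $B$ and $B^*$ preserve $\cH$, and $\langle\psi_1,B\psi_2\rangle_\pi=N$. Hence there are unit vectors $\psi,\psi'\in\cH$ and $\lambda\ge N$ with $B\psi'=\lambda\psi$ and $B^*\psi=\lambda\psi'$. The vector $\psi$ lies in the range of the self-adjoint matrix $Q$, so $Q\psi\ne0$. For every $a$,
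\begin{equation}\label{eq:half}
 \lambda^{-2}\,\bE\Bigl[\sum_{x\text{ exit}}W_x^2\Bigm|\sigma_o=a\Bigr]\le\frac{N}{\lambda^2\pi_{\min}}\le\frac12,
\end{equation}
and the same holds for $W^*$.

Set $F_0=\psi(\sigma_o)$, and let $F_m(x)$ denote $F_m$ computed in the subtree rooted at $x$. Define
\[
 F_{m+1}=\lambda^{-1}\sum_{x\text{ exit}}W^*_xF_m(x)\quad(m\text{ even}),\qquad
 F_{m+1}=\lambda^{-1}\sum_{x\text{ exit}}W_xF_m(x)\quad(m\text{ odd}).
\]
The trees $\cO_i(x)$ use only blue edges, so they never enter the subtree of an exit. Given the rest of the tree and the labels of the exits, the weights are therefore fixed, and the subtrees of the exits are independent with their usual laws. By induction, $\bE[F_m\mid\sigma_o]$ is $\psi(\sigma_o)$ for even $m$ and $\psi'(\sigma_o)$ for odd $m$. Splitting the second moment into squared conditional mean and conditional variance, and using \eqref{eq:half}, we get
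\[
 \max_a\bE[F_{m+1}^2\mid\sigma_o=a]\le C+\tfrac12\max_a\bE[F_m^2\mid\sigma_o=a],
\]
with $C$ independent of $m$. So $\sup_m\bE F_m^2<\infty$. Moreover, $F_m=\sum_xL_m(x)\psi(\sigma_x)$ for a bounded kernel $L_m$ supported at depth $mk$, and \eqref{eq:half} gives $\bE\sum_xL_m(x)^2\le2^{-m}$.

For $\phi=\psi$, take $F_m$ with $m$ large and even. For $\phi=Q\psi$, take $t^{-1}\sum_{|v|=1}F_m(v)$. It remains to make the kernel finite. Replace it by its conditional expectation given the coloured, hinted, unlabelled ball of a large radius. Then set it to zero outside a large finite list of balls, and round to rational values. By martingale and dominated convergence, the new kernel $L'$ makes $\bE(\sum_x|L(x)-L'(x)|)^2$ as small as we like. This preserves all three estimates.
\end{proof}

\section{From the tree back to the graph}

A \emph{procedure} is a finite randomized program that receives the visible part of a hinted graph and a fresh sample drawn with the same labels. Its rational constants and finite tables may depend on the model. All procedures below run in time $O(n^{C})$ for an absolute constant $C$.

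We first show that, unless $\Lambda$ is closed and stable, we can compute a set that carries new information.

\begin{proposition}\label{prop:refine}
Suppose that $\Lambda$ is not closed, or is closed and unstable. There are $\psi\in\cH$, $c>0$ and an integer $J'$ such that, for all $\eta,\delta>0$, some $\zeta>0$ and some procedure have the following property. Given any $\cG$ that is $\zeta$-close to $\Lambda$ and a sample of density $\eta$, the procedure returns $J'$ subsets of $[n]$. With probability at least $1-\delta$, one of them satisfies
\[
 \bigl|\langle(Q\psi)\circ\sigma,\one_V\rangle\bigr|\ge c .
\]
\end{proposition}

\begin{proof}
Suppose first that $\Lambda$ is not closed, and take $\psi\in\cH$ with $Q\psi\notin\cH$. The sums $\sum_{a\in I}\pi_a(Q\psi)(a)$ over the classes $I$ are not all zero. By linear independence of the hint laws, there is a hint vector $y_0$ with $\bE[(Q\psi)(\sigma_o)\one\{Y_o=y_0\}]\ne0$. The set $V=\{v:Y_v=y_0\}$ works for small $\zeta$.

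Now suppose that $\Lambda$ is closed and unstable. Take $\psi$ and $C_*$ from Proposition~\ref{prop:test}, and put $y=(Q\psi)\circ\sigma$ and $q=\|Q\psi\|_\pi^2>0$. Let $\epsilon<\delta/2$ be small. Implied constants below do not depend on $\epsilon$. Take $\delta_0$ from Lemma~\ref{lem:reduce}. Let $L$ and $L'$ be the kernels for $\phi=\psi$ and $\phi=Q\psi$, with error parameter $\epsilon^2\delta_0/4$.

Colour the edges of the graph independently. Regard $L$ and $L'$ as $n\times n$ matrices, where row $v$ is obtained by rooting the graph at $v$. Define
\[
 z=L(\psi\circ\sigma),\qquad z'=L'(\psi\circ\sigma).
\]
The procedure knows the two matrices, although it does not know these vectors. The quantities $\|L\|_F^2/n$, $\|z\|^2$ and $\frac1n\sum_{\sigma_v=b}z_v$ are averages of bounded functions of labelled balls, and likewise for $L'$. By Lemma~\ref{lem:mark}, if $\zeta$ is small, then with probability at least $1-\delta/2$,
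\[
 \|L\|_F^2+\|L'\|_F^2\le\epsilon^2\delta_0n,\qquad \|z\|^2,\|z'\|^2\le2C_*,\qquad
 \|\bar Az-y\|=O(\epsilon),\qquad \langle z',y\rangle=q+O(\epsilon).
\]

Let $\Pi$ project onto the span of the left singular vectors of $L$ and $L'$ with singular value greater than $\epsilon$. Its rank is at most $\delta_0n$, and both $\|z-\Pi z\|$ and $\|z'-\Pi z'\|$ are $O(\epsilon)$. Therefore
\[
 \|\Pi y\|\ge\frac{\langle\Pi z',y\rangle}{\sqrt{2C_*}}\ge\frac{q-O(\epsilon)}{\sqrt{2C_*}},\qquad
 \langle y,\Pi\bar A\Pi z\rangle=\|\Pi y\|^2+O(\epsilon).
\]
Apply Lemma~\ref{lem:reduce} to $\Pi$. If it succeeds and $\epsilon$ is small, then $\langle y,\hat Sz\rangle\ge q^2/(4C_*)$ and $\|\hat Sz\|=O(1)$. Compute an orthonormal basis of the range of $\hat S$. It has at most $r$ elements, so one of them, $x$, satisfies $|\langle y,x\rangle|\ge c_1$ for a constant $c_1>0$.

Fix a large integer $m$. In each basis vector, replace entries of absolute value greater than $m$ by $0$, and round the others to multiples of $1/m$. Since the vector has norm $1$, the average absolute change is at most $2/m$. As $y$ has bounded entries, the rounded $x$ still has inner product at least $c_1/2$ with $y$ in absolute value. One of its $2m^2+1$ level sets then satisfies $|\langle y,\one_V\rangle|\ge c_1/(2m(2m^2+1))$. Return all level sets of all the rounded vectors, padded with empty sets.
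\end{proof}

The hints made from these sets have an intensity that is random and unknown to the algorithm. The next proposition handles this by compactness.

\begin{proposition}\label{prop:induct}
Fix $\varphi$. For every $\Lambda$ and all $\eta,\delta\in(0,1)$, there are $\zeta>0$, an integer $K$ and a procedure with the following property. Given any $\cG$ that is $\zeta$-close to $\Lambda$ and a sample of density $\eta$, it returns a partition with at most $K$ cells whose value is at least $\BP_\varphi(s)-\delta$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
We use induction on $\dim\cH$. Suppose first that $\Lambda$ is closed and stable, which includes the case $\cH=\{0\}$. The tree $\cO$ can be obtained from the hinted, unlabelled $T_t$ by thinning. By Proposition~\ref{prop:stable} and martingale convergence, there is a function $X$ of the hinted, unlabelled ball of some fixed radius in $T_t$, constant outside a finite list of balls, such that
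\[
 \bE\varphi\bigl(\bP(\sigma_o=\cdot\mid X)\bigr)\ge\BP_\varphi(s)-\delta/2 .
\]
Partition the vertices according to $X$. The value is a continuous function of the empirical joint law of the label and $X$, so this works for small $\zeta$.

Otherwise, apply Proposition~\ref{prop:refine} with $\eta/3$ and $\delta/3$. Make one new column of hints from each of the $J'$ sets, using fresh samples of density $\eta'=\eta/(3J')$. If that proposition succeeds, then by \eqref{eq:column} the new intensity lies in the compact set
\[
 \cK=\Bigl\{\Lambda'\in[0,P_{\max}]^{r\times J'}:\ \max_j|\langle\psi,\Lambda'_{\cdot j}\rangle_\pi|\ge c\eta'/2\Bigr\}.
\]
Since $\psi$ is hidden, every $\Lambda'\in\cK$ has a column that is not constant on the classes of $\Lambda$. Hence $(\Lambda,\Lambda')$ has strictly more classes than $\Lambda$. The induction hypothesis, with $\eta/3$ and $\delta/3$, gives a procedure and a radius $\zeta_{\Lambda'}$ for it.

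For each $\Lambda'\in\cK$, consider the matrices $\Lambda''$ for which the hinted trees of $(\Lambda,\Lambda'')$ and $(\Lambda,\Lambda')$ have local distance less than $\zeta_{\Lambda'}/2$. These sets are open, so finitely many of them cover $\cK$. Let $\zeta'$ be smaller than $\delta/3$ and than each of the corresponding numbers $\zeta_{\Lambda'}/2$. Choose $\zeta$ small enough for both Proposition~\ref{prop:refine} and Lemma~\ref{lem:mark}.

With probability at least $1-2\delta/3$, the graph with its new hints is then $\zeta_{\Lambda'}$-close to $(\Lambda,\Lambda')$ for one of the finitely many chosen $\Lambda'$. The last third of the sample is independent of everything so far. Run all the chosen procedures with it, and return the common refinement of their partitions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $K_n=\lfloor\log\log n\rfloor$. Set aside three samples of density $1/K_n$ for Section~\ref{sec:count}, and work with the remaining sample, of density $1-o(1)$.

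Fix the model, $\varphi$, $\delta>0$, rational $s<t<1$ and a rational $\eta\in(0,1-t)$. For large $n$ we can split off independent samples of densities $t$ and $\eta$. For every fixed $\zeta$, the first is $\zeta$-close to the empty intensity matrix with probability $1-o(1)$. Proposition~\ref{prop:induct} therefore gives a finite program that returns a partition with a bounded number of cells, whose value is at least $\BP_\varphi(s)-\delta$ with probability at least $1-\delta-o(1)$.

We remove the dependence on these choices by the usual device of universal search. Enumerate all pairs consisting of a finite program and an integer $K\ge2$. Take the longest initial segment of this list in which the product of the integers is at most $K_n$. Run each of its programs for $n^{C+1}$ steps, where $C$ is the absolute exponent above. Discard any output that is not a partition into at most the corresponding $K$ cells, and return the common refinement of the rest.

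This takes polynomial time and produces at most $K_n$ cells. Every fixed pair is eventually included, and refinement does not lower the value. Letting $s\uparrow1$ and $\delta\downarrow0$ proves the theorem.
\end{proof}

\section{Counting the communities}\label{sec:count}

Theorem~\ref{thm:count} now follows by the method of moments for Poisson mixtures.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Suppose that $a$ and $b$ are separated at density $s<1$. Bayes' rule, followed by the limit $\epsilon\downarrow0$, gives
\[
 \xi_s(a)\ \propto\ \pi_ae^{-sd_a}\prod_{|v|=1}(P\xi_s^v)_a,
\]
where $\xi_s^v$ is the same belief computed in the subtree at $v$. If $(P\xi_s)_a=(P\xi_s)_b$ almost surely, then $d_a=d_b$ by taking expectations, and this recursion contradicts separation. Thus $\BP_\varphi(1^-)>0$ for the convex function $\varphi(p)=|(Pp)_a-(Pp)_b|$.

Let $V_1,\dots,V_K$ be the partition from Theorem~\ref{thm:main}, with $K=K_n$ and empty cells allowed. Put $\Gamma_{aj}=|\sigma^{-1}(a)\cap V_j|/n$. Using the first reserved sample, let $Y_{v,j}$ count the arcs from $v$ into $V_j$. These are hints of intensity $\Lambda=P\Gamma/(2K)$, whose rows $\Lambda_a$ lie in $[0,1]^K$ for large $n$. For the function $\varphi$ above, the value of the partition is $2K\sum_j|\Lambda_{aj}-\Lambda_{bj}|$. So with probability $1-o(1)$, all separated pairs satisfy
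\begin{equation}\label{eq:sep}
 |\Lambda_a-\Lambda_b|\ge cK^{-3/2}
\end{equation}
in the Euclidean norm.

For a multi-index $\alpha$, the product of falling factorials $(Y_v)_\alpha=\prod_j(Y_{v,j})_{\alpha_j}$ has mean $\Lambda_{\sigma_v}^\alpha$. For $|\alpha|\le2r$, the statistic $\hat m_{j,\alpha}=\frac1n\sum_{v\in V_j}(Y_v)_\alpha$ therefore has mean $\sum_a\Gamma_{aj}\Lambda_a^\alpha$ and variance $O(1/n)$. With probability $1-o(1)$, all these statistics are within $n^{-1/4}$ of their means.

For $\rho=1,\dots,K$ in turn, search a grid of mesh $(\log n)^{-2}$ for matrices $\Gamma',\Lambda'\in[0,1]^{\rho\times K}$ with
\[
 \Bigl|\sum_{i\le\rho}\Gamma'_{ij}(\Lambda'_i)^\alpha-\hat m_{j,\alpha}\Bigr|\le\frac1{\log n}\qquad\text{for all $j$ and all $|\alpha|\le2\rho$.}
\]
There are $n^{o(1)}$ grid points. Let $\hat r$ be the first $\rho$ for which the search succeeds. The rounded true matrices pass the test, so $\hat r\le r$.

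Let $q$ be a polynomial of degree at most $2\hat r$ whose coefficients have absolute sum $K^{O(1)}$. For the matrices found by the search,
\begin{equation}\label{eq:moments}
 \Bigl|\sum_a\Gamma_{aj}\,q(\Lambda_a)-\sum_i\Gamma'_{ij}\,q(\Lambda'_i)\Bigr|\le\frac{K^{O(1)}}{\log n}.
\end{equation}
Take $q(x)=\prod_i|x-\Lambda'_i|^2$ and sum over $j$. Since $\sum_j\Gamma_{aj}\to\pi_a>0$, every $\Lambda_a$ is within $(\log n)^{-c}$ of some $\Lambda'_i$, for a constant $c>0$. By \eqref{eq:sep}, separated labels require different indices $i$. Hence $\hat r\ge r_*$.

Now let $r_*=r$. The matching of rows is then a bijection, and we relabel so that $\Lambda'_a$ is close to $\Lambda_a$. The polynomials
\[
 q_a(x)=\prod_{b\ne a}\frac{|x-\Lambda'_b|^2}{|\Lambda'_a-\Lambda'_b|^2}
\]
satisfy $q_a(\Lambda'_b)=\one\{a=b\}$ and $q_a(\Lambda_b)=\one\{a=b\}+O((\log n)^{-c'})$ for some $c'\in(0,1)$. By \eqref{eq:moments}, $\Gamma'_{aj}=\Gamma_{aj}+O((\log n)^{-c'})$. Set $\hat\pi_a=\sum_j\Gamma'_{aj}$, and give every vertex of $V_j$ a label that maximizes $\Gamma'_{aj}$. Then $\hat\pi\to\pi$, and the fraction of correct labels is $\sum_j\max_a\Gamma_{aj}-o(1)$. Theorem~\ref{thm:main} with $\varphi(p)=\max_ap_a$ gives the stated accuracy.

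Finally, make an independent copy $Y'$ of the hints from the second reserved sample. Define $x_a(v)$ by replacing each monomial of $q_a$ with the corresponding falling factorial of $Y'_v$. These variables are independent over $v$, with means $q_a(\Lambda_{\sigma_v})$ and second moments $K^{O(1)}$. Let $\hat A$ be the matrix of the third reserved sample. Two applications of Chebyshev's inequality give
\[
 \langle x_a,\hat Ax_b\rangle=\langle x_a,\bar Ax_b\rangle+o(1)=\pi_a\pi_bP_{ab}+o(1)
\]
in probability. Dividing by $\hat\pi_a\hat\pi_b$ gives $\hat P_{ab}$.
\end{proof}

\end{document}
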